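# A Short Proof of Universal Acceleration for Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness changes the attainable rate of strongly convex optimization from sublinear to exponential. Zhao, Yan, Levy and Zhao (2025) showed that one algorithm attains the rate $\mathcal O(\min\{\exp(-T/(6\sqrt\kappa)),(\log T)/T\})$ without knowing whether the objective is smooth. Their proof combines an online-to-batch conversion with an optimistic regret analysis. In this paper, we replace both by a quadratic lower model of the objective. For a method that halves its averaging weight whenever the model gap fails to contract, a one-step inequality and a single induction give both rates at once. The resulting bound has the same exponent, has no logarithmic factor, and holds without knowledge of $T$. We also prove the theorem exactly as stated, for the unmodified original algorithm, by observing that its prediction error is the gradient of a lower model.

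## 1 Introduction

The difficulty of minimizing a $\lambda$-strongly convex function $\ell$ depends on its smoothness. With $T$ gradient queries, the optimal error is of order $G^2/(\lambda T)$ for $G$-Lipschitz objectives. For $L$-smooth objectives it decays exponentially in $T/\sqrt\kappa$, where $\kappa=L/\lambda$ [Nesterov, 2018].

A *universal* method adapts to the smoothness without being told it [Nesterov, 2015]. For strongly convex objectives, Levy [2017] gave such a method with a non-accelerated smooth rate. The main theorem of Zhao et al. [2025, Theorem 4] adds acceleration: given $\lambda$ and $T$, but neither $G$ nor $L$, their algorithm outputs a point $y$ with

$$
\ell(y)-\ell(x_\star)\le \mathcal O\left(\frac{G^2}{\lambda}\min\left\{\exp\left(\frac{-T}{6\sqrt\kappa}\right),\frac{\log T}{T}\right\}\right). \tag{1}
$$

Here $x_\star$ is the minimizer, and $\kappa=\infty$ for non-smooth objectives. This is the theorem we reprove.

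**Existing Approaches.** The original proof has four stages:

1. It extends the online-to-batch conversion of Cutkosky [2019] to strongly convex objectives.
2. It derives a regret bound for one-step optimistic gradient descent from a Bregman proximal inequality.
3. It combines the two and cancels three families of weighted terms.
4. It treats large and small $\kappa$ separately, counting discarded queries in each case.

Yan et al. [2025] give a related conversion, whose strongly convex result needs $\kappa$ as an input. Jiang et al. [2026] and Kuruzov et al. [2026] obtain complexities of optimal order under Hölder smoothness, even for unknown $\lambda$. That harder problem takes more machinery: nested bundle-level subroutines in the former, and a proximal search with two adaptive curvature scales in the latter. One can also split the budget between a smooth and a non-smooth method and return the better output. This needs two separate convergence proofs and says nothing about the algorithm behind (1).

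**Our Contributions.** The theorem says that a rate is attainable, and that a particular algorithm attains it. We give a short proof of each assertion.

*(i)* We prove (1) with $1/T$ in place of $(\log T)/T$, for a simpler algorithm that does not know $T$ (Theorem 1). One invariant contains both rates, so there is no threshold, no count of discarded queries, and no case distinction on $\kappa$.

*(ii)* We prove (1) for the original algorithm with its original parameters (Theorem 2). The first three stages above reduce to expanding one quadratic around the current iterate.

The two proofs are independent apart from the two-line Lemma 1. The only result they quote is the textbook smoothness inequality (2). Table 1 compares them with the original proof.

**Table 1.** Proofs of universal acceleration. Rates are in units of $G^2/\lambda$.

| Result | Algorithm | Convergence Rate | Ingredients |
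|---|---|---|---|
| Zhao et al. [2025] | Algorithm 2 | $\mathcal O(\min\{e^{-T/(6\sqrt\kappa)},\frac{\ln T}{T}\})$ | conversion, proximal inequality, regret bound, summed cancellations, two regimes |
| Theorem 2 | Algorithm 2 | $60\min\{e^{-T/(6\sqrt\kappa)},\frac{\ln T}{T}\}$ | one-step inequality, one count |
| Theorem 1 | Algorithm 1 | $32\min\{e^{-T/(6\sqrt\kappa)},\frac1T\}$ | one-step inequality, one induction |

**Organization.** Section 2 fixes the setting and introduces lower models. Section 3 treats the simpler algorithm, Section 4 treats the original one, and Section 5 concludes. Appendices A and B contain the complete proofs.

## 2 Problem Setup and Preliminaries

**Notations.** The norm is Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We write $\mathcal D_\ell(u,y)\triangleq\ell(u)-\ell(y)-\langle\nabla\ell(y),u-y\rangle$. A superscript $+$ marks the value of a quantity after one trial step. For a step from $y$ to $y^+$, we abbreviate

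$$
\delta\triangleq\nabla\ell(y^+)-\nabla\ell(y),\qquad \mathcal D\triangleq\mathcal D_\ell(y,y^+).
$$

### 2.1 Offline Optimization: Oracle and Assumptions

We minimize $\ell$ over a non-empty closed convex set $\mathcal X\subseteq\mathbb R^d$. A query at $y\in\mathcal X$ returns $\ell(y)$ and a (sub)gradient $\nabla\ell(y)$. Zhao et al. [2025] use the same information, since their algorithm evaluates $\mathcal D$.

**Assumption 1 (Strong Convexity and Lipschitzness).** For all $u,y\in\mathcal X$, we have $\|\nabla\ell(y)\|\le G$ and

$$
\ell(u)\ge q_y(u)\triangleq\ell(y)+\langle\nabla\ell(y),u-y\rangle+\frac\lambda2\|u-y\|^2 .
$$

In particular, $\mathcal D\ge0$ and $\|\delta\|\le 2G$. As in Zhao et al. [2025], smoothness refers to the whole space: $\ell$ is *$L$-smooth* if it is convex on $\mathbb R^d$ with an $L$-Lipschitz gradient. In that case [Nesterov, 2018, Theorem 2.1.5],

$$
\|\delta\|^2\le 2L\,\mathcal D . \tag{2}
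$$

We take $L\ge\lambda$, which is automatic unless $\mathcal X$ is a single point. We set $\kappa\triangleq L/\lambda$, and $\kappa\triangleq\infty$ if $\ell$ is not smooth.

### 2.2 Lower Models: Gap and Averaging

**Definition 1 (Lower Model).** A *lower model* is a quadratic function $m$ with Hessian $\lambda I$ such that $m\le\ell$ on $\mathcal X$. Its *gap* at $y\in\mathcal X$ is

$$
\Delta(y,m)\triangleq\ell(y)-\min_{\mathcal X}m .
$$

The gap is at least $\ell(y)-\ell(x_\star)\ge0$. Each $q_y$ is a lower model, and so is any convex combination of lower models. A model can be stored as $a+\frac\lambda2\|\cdot-z\|^2$, and its minimizer over $\mathcal X$ is then $\Pi_{\mathcal X}[z]$.

**Lemma 1.** *Let $x,y\in\mathcal X$, $\theta\in[0,1]$ and $y^+=(1-\theta)y+\theta x$. Then*

$$
\ell(y^+)\le(1-\theta)\big(\ell(y)-\mathcal D\big)+\theta\,q_{y^+}(x).
$$

*Proof.* The tangent $\varphi(u)=\ell(y^+)+\langle\nabla\ell(y^+),u-y^+\rangle$ is affine, so $\ell(y^+)=(1-\theta)\varphi(y)+\theta\varphi(x)$. Moreover, $\varphi(y)=\ell(y)-\mathcal D$ and $\varphi(x)\le q_{y^+}(x)$. ∎

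**Remark 1.** These tools are known. Lower models descend from estimate sequences [Nesterov, 2018]. They appear in quadratic averaging [Drusvyatskiy et al., 2018], underestimate sequences [Jahani et al., 2017], and duality-gap analyses [Diakonikolas and Orecchia, 2019; Burns and Liang, 2026]. Lemma 1 is the one-step fact underlying the conversions of Cutkosky [2019] and Joulani et al. [2020]. ◁

## 3 Universal Acceleration by Gap Checking

Section 3.1 presents the simpler algorithm and its rate. Section 3.2 records a by-product for Hölder smooth objectives.

### 3.1 One Invariant for Both Rates

Lemma 1 suggests averaging points and models with the same weight $\theta$, and choosing $x$ to minimize the new model. The new model involves $q_{y^+}$, which is not yet available, so we use $q_y$ in its place when choosing $x$. We keep the step if the gap contracts, and halve $\theta$ otherwise.

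> **Algorithm 1** Quadratic Averaging with Gap Checking
>
> **Input:** $\lambda$ and $x_1\in\mathcal X$.
>
> **Initialization:** query $x_1$, and set $y=x_1$, $m=q_{x_1}$, $\theta=1$.
>
> **Repeat:**
>
> 1. Set $x=\arg\min_{\mathcal X}\{(1-\theta)m+\theta q_y\}$ and $y^+=(1-\theta)y+\theta x$.
> 2. Query $y^+$ and set $m^+=(1-\theta)m+\theta q_{y^+}$.
> 3. If $\Delta(y^+,m^+)\le(1-\theta/2)\,\Delta(y,m)$, *accept*: $(y,m)\gets(y^+,m^+)$. Otherwise *reject*: $\theta\gets\theta/2$.

Each trial costs one query and two projections. The following lemma, proved in Appendix A.1, describes its effect on the gap.

**Lemma 2.** *Under Assumption 1, every trial of Algorithm 1 satisfies*

$$
\Delta^+\le(1-\theta)(\Delta-\mathcal D)+\frac{\theta^2}{2\lambda}\|\delta\|^2 .
$$

A rejection therefore carries two pieces of information. Since $\|\delta\|\le2G$, the gap is already below $4\theta G^2/\lambda$. By (2), the rejected weight is still above $1/\sqrt{2\kappa}$.

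Let $y_t,\theta_t,\Delta_t$ be the point, weight and gap held after $t$ queries, *including rejected ones*. The analysis consists of the invariant

$$
\Delta_t\le\frac{32G^2}{\lambda}\,\theta_t\exp\left(-\frac{\theta_t t}{2}\right). \tag{3}
$$

An acceptance preserves (3) by definition. At a rejection, we take the geometric mean of (3) and the bound $4\theta_tG^2/\lambda$. This halves the exponent, which is exactly what the halved weight requires. The right-hand side of (3) is $\mathcal O(1/t)$ for every value of $\theta_t$, and it is exponentially small when $\theta_t\gtrsim1/\sqrt\kappa$. This gives our first theorem, proved in Appendix A.2.

**Theorem 1.** *Under Assumption 1, for every $T\ge1$, Algorithm 1 ensures*

$$
\ell(y_T)-\ell(x_\star)\le\Delta_T\le\frac{32G^2}{\lambda}\min\left\{\exp\left(\frac{-T}{6\sqrt\kappa}\right),\frac1T\right\},
$$

*without knowledge of $G$, $L$ or $T$.*

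Theorem 1 implies the rate (1) under the same assumptions and query budget. It also bounds the computable quantity $\Delta_T$, which can serve as a stopping criterion.

**Remark 2.** Steps 1 and 2 are optimistic follow-the-leader with iterate averaging, in the manner of Joulani et al. [2020]. The guess-and-halve loop and the cancellation of $\|\delta\|^2$ against $\mathcal D$ follow Zhao et al. [2025]. Step sizes driven by a duality gap are familiar from conditional gradient methods [Bach, 2015; Peña, 2019]. Kuruzov et al. [2026] likewise halve a weight when the objective fails to decrease by $\theta/2$ times a model prediction. Our contribution is the combination that makes the invariant (3) available. ◁

### 3.2 Implication to Hölder Smoothness

Zhao et al. [2025, Remark 4] ask for a method that also adapts to Hölder smoothness. Algorithm 1 does so without modification.

**Corollary 1.** *In addition to Assumption 1, suppose that $\ell$ is convex on $\mathbb R^d$ and that $\|\nabla\ell(u)-\nabla\ell(v)\|\le L_\nu\|u-v\|^\nu$ for all $u,v\in\mathbb R^d$, where $\nu\in[0,1)$. For every $T\ge2$, Algorithm 1 ensures*

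$$
\ell(y_T)-\ell(x_\star)\le C_\nu\left(\frac{L_\nu^2}{\lambda^{1+\nu}\,T^{1+3\nu}}\right)^{\frac1{1-\nu}},
$$

*where $C_\nu$ depends only on $\nu$.*

Jiang et al. [2026] already attain this rate with a universal method. We include it because the same induction proves it (Appendix A.3). Neither theorem depends on it.

## 4 The Original Guess-and-Check Algorithm

Algorithm 2 restates Algorithm 2 of Zhao et al. [2025] with the parameters of their Theorem 4. We write $y_t$ for their $\bar x_t$, and $A_t=\alpha_1+\dots+\alpha_t$. Their test $\beta\le\sqrt{\lambda/(4L_{t+1})}$, with $L_{t+1}=\|\delta\|^2/(2\mathcal D)$, is written with denominators cleared.

> **Algorithm 2** Guess-and-Check [Zhao et al., 2025]
>
> **Input:** $\lambda$, budget $T$ and $x_1\in\mathcal X$.
>
> **Initialization:** query $x_1$, and set $t=1$, $y_1=x_1$, $\alpha_1=1$, $M_1=0$, $\beta=1$, $\bar\beta=T^{1/T}-1$.
>
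> **Repeat $T-1$ times:**
>
> 1. Set $\alpha_{t+1}=\beta A_t$ and $\tilde x_{t+1}=(A_ty_t+\alpha_{t+1}x_t)/A_{t+1}$.
> 2. Set $g_t=\alpha_t\big(\nabla\ell(y_t)+\lambda(x_t-y_t)\big)$ and $M_{t+1}=\alpha_{t+1}\big(\nabla\ell(y_t)+\lambda(x_t-\tilde x_{t+1})\big)$.
> 3. Set $x_{t+1}=\Pi_{\mathcal X}\big[x_t-(g_t-M_t+M_{t+1})/(\lambda A_t)\big]$.
> 4. Query $y_{t+1}=(A_ty_t+\alpha_{t+1}x_{t+1})/A_{t+1}$.
> 5. If $\beta=\bar\beta$ or $2\beta^2\|\delta\|^2\le\lambda\mathcal D$, *accept*: $t\gets t+1$. Otherwise *reject*: $\beta\gets\max\{\beta/2,\bar\beta\}$.
>
> **Output:** $y_\tau$, where $\tau$ is the final value of $t$.

No model appears in this description, but the algorithm maintains one implicitly. Its normalized prediction error $r_t\triangleq(g_t-M_t)/A_t$ is the *gradient at $x_t$ of a lower model*. The model is updated as in Algorithm 1, except that it also absorbs the linear inequality certified by each projection. Expanding this model around $x_t$ gives the following analogue of Lemma 2, proved in Appendix B.1.

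**Lemma 3.** *Under Assumption 1, there are numbers $\Psi_t\ge\ell(y_t)-\ell(x_\star)$, for $1\le t\le\tau$, such that $\Psi_1\le G^2/\lambda$ and every accepted step of Algorithm 2 satisfies*

$$
\Psi_{t+1}\le(1-\theta)(\Psi_t-\mathcal D)+\frac{2\theta^2}{\lambda}\|\delta\|^2,\qquad\text{where }\theta\triangleq\frac{\beta}{1+\beta}.
$$

Iterating this inequality proves the original theorem, with an explicit constant. The details are in Appendix B.2.

**Theorem 2 (Theorem 4 of Zhao et al. [2025]).** *Under Assumption 1, for every $T\ge2$, Algorithm 2 ensures*

$$
\ell(y_\tau)-\ell(x_\star)\le\frac{60G^2}{\lambda}\min\left\{\exp\left(\frac{-T}{6\sqrt\kappa}\right),\frac{\ln T}{T}\right\},
$$

*without knowledge of $G$ or $L$.*

**Remark 3.** We keep two elementary steps of the original proof: the splitting of the squared prediction error into a gradient term and a movement term, and the lower bound on $\beta$ under smoothness. The model replaces its conversion, its proximal inequality, its regret bound and the sums combining them (Lemmas 5, 8, 11 and 6 there). ◁

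## 5 Conclusion

Universal acceleration for strongly convex objectives follows from a one-step inequality for a quadratic lower model. This proves the theorem of Zhao et al. [2025] for their own algorithm without any regret analysis. If the algorithm checks the model gap directly, one induction proves a stronger, anytime bound. Both arguments need exact function values and gradients, and we do not address stochastic oracles.

## A Omitted Details for Section 3

Replacing $(\ell,\lambda,G,L,L_\nu)$ by $(\ell/\lambda,1,G/\lambda,\kappa,L_\nu/\lambda)$ leaves the iterates of both algorithms unchanged and divides both sides of each claimed bound by $\lambda$. **In both appendices we therefore take $\lambda=1$.**

### A.1 Proof of Lemma 2

*Proof.* By Lemma 1 and $m(x)\ge\min_{\mathcal X}m$,

$$
\ell(y^+)-m^+(x)\le(1-\theta)\big(\ell(y)-m(x)-\mathcal D\big)\le(1-\theta)(\Delta-\mathcal D).
$$

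The point $x$ minimizes the $1$-strongly convex function $(1-\theta)m+\theta q_y$ over $\mathcal X$. The model $m^+$ differs from this function by $\theta(q_{y^+}-q_y)$, which is affine with slope $\theta w$, where $w=\delta-(y^+-y)$. Hence, for all $u\in\mathcal X$,

$$
m^+(x)-m^+(u)\le-\theta\langle w,u-x\rangle-\tfrac12\|u-x\|^2\le\tfrac12\theta^2\|w\|^2 .
$$

Strong convexity gives $\langle\delta,y^+-y\rangle\ge\|y^+-y\|^2$, so $\|w\|\le\|\delta\|$. Add the two displays and maximize over $u\in\mathcal X$. ∎

### A.2 Proof of Theorem 1

*Proof.* At a rejection, $\Delta^+>(1-\theta/2)\Delta$, so Lemma 2 gives

$$
\theta\Delta+2(1-\theta)\mathcal D<\theta^2\|\delta\|^2. \tag{4}
$$

Both terms on the left are non-negative. Dropping the second gives $\Delta<4G^2\theta$. If $\ell$ is smooth, dropping the first and using (2) gives $1-\theta<\kappa\theta^2$. Since $\theta=1$ or $\theta\le\frac12$, every rejected weight exceeds $1/\sqrt{2\kappa}$. Thus $\theta_t\ge1/\sqrt{8\kappa}$ for all $t$, which also holds trivially when $\kappa=\infty$.

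We prove (3) by induction. It holds at $t=1$ because $\theta_1=1$ and $\Delta_1\le G^2/2$. An acceptance preserves it because $1-\theta/2\le e^{-\theta/2}$. At a rejection, $\theta_t=2\theta_{t+1}$, and

$$
\Delta_{t+1}=\Delta_t\le\sqrt{4G^2\theta_t\cdot32G^2\theta_t\,e^{-\theta_tt/2}}=\frac{32G^2}{\sqrt2}\,\theta_{t+1}\,e^{-\theta_{t+1}t/2}.
$$

This gives (3) at $t+1$, since $1/\sqrt2\le e^{-1/4}\le e^{-\theta_{t+1}/2}$.

Finally, $\theta e^{-\theta T/2}\le2/(eT)\le1/T$ for every $\theta>0$. Since $1/\sqrt{8\kappa}\le\theta_T\le1$, we also have $\theta_Te^{-\theta_TT/2}\le e^{-T/\sqrt{32\kappa}}\le e^{-T/(6\sqrt\kappa)}$. ∎

### A.3 Proof of Corollary 1

*Proof.* Let $p=\frac{1+3\nu}{1-\nu}\ge1$ and $K=(4^{1+\nu}L_\nu^2)^{1/(1-\nu)}$. We first show that every rejection implies $\Delta\le K\theta^p$.

Strong convexity gives $\|y^+-y\|\le\|\delta\|$. Hence $\|\delta\|\le L_\nu\|\delta\|^\nu$, and so $\|\delta\|^2\le K$. For $\theta=1$, the claim now follows from (4).

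For $\theta\le\frac12$, put $u=y+2\theta^2\delta$ and $\rho=\|u-y\|$. By convexity, $\mathcal D_\ell(u,y)\le\langle\nabla\ell(u)-\nabla\ell(y),u-y\rangle\le L_\nu\rho^{1+\nu}$. Therefore

$$
0\le\mathcal D_\ell(u,y^+)=\mathcal D+\mathcal D_\ell(u,y)-\langle\delta,u-y\rangle\le\mathcal D+L_\nu\rho^{1+\nu}-2\theta^2\|\delta\|^2 .
$$

Together with (4), this yields

$$
0\le\theta\Delta<\theta^2\|\delta\|^2-\mathcal D\le L_\nu\rho^{1+\nu}-\frac{\rho^2}{4\theta^2}.
$$

It follows that $\rho^{1-\nu}<4\theta^2L_\nu$, and then $\Delta\le L_\nu\rho^{1+\nu}/\theta\le K\theta^p$, as claimed.

Next we show that $\Delta_t\le2K(4\theta_t)^pe^{-\theta_tt/2}$ for $t\ge2$. The first trial leaves $\Delta_2\le K$, by Lemma 2 if it is accepted and by the claim if it is rejected. As $\theta_2\in\{1,\frac12\}$, the bound holds at $t=2$. Acceptances preserve it. At a rejection, its geometric mean with $K\theta_t^p$ equals $\sqrt2K(4\theta_{t+1})^pe^{-\theta_{t+1}t/2}$, and the induction closes as in Appendix A.2.

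Since $\theta^pe^{-\theta T/2}\le(p/T)^p$ for all $\theta>0$, we conclude that $\Delta_T\le2K(4p/T)^p$. ∎

## B Omitted Details for Section 4

### B.1 Proof of Lemma 3

*Proof.* Fix an accepted step and drop the index $t$. Recall that $r=(g_t-M_t)/A_t$, and note that $\theta=\alpha_{t+1}/A_{t+1}=(1-\theta)\beta\le\frac12$. With $h\triangleq M_{t+1}/\alpha_{t+1}=\nabla\ell(y)+(1-\theta)(x-y)$, the step reads

$$
x^+=\Pi_{\mathcal X}[x-r-\beta h],\qquad y^+=(1-\theta)y+\theta x^+,
$$

$$
r^+=\theta\big(\nabla q_{y^+}(x^+)-h\big)=\theta\big(\delta+(1-\theta)(x^+-x)\big). \tag{5}
$$

**The model.** We construct lower models with $\nabla m(x)=r$, starting from $m_1=q_{x_1}$. The projection residual $n\triangleq x-r-\beta h-x^+$ satisfies $\langle n,u-x^+\rangle\le0$ for all $u\in\mathcal X$. Hence

$$
m^+(u)\triangleq(1-\theta)\big(m(u)+\langle n,u-x^+\rangle\big)+\theta q_{y^+}(u)
$$

is again a lower model. Since $\nabla m(x^+)+n=r+(x^+-x)+n=-\beta h$, we get $\nabla m^+(x^+)=-\theta h+\theta\nabla q_{y^+}(x^+)=r^+$, as required.

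**The recursion.** Define $\Psi\triangleq\ell(y)-m(x)+\|r\|^2$, so that $\Psi_1=\|\nabla\ell(x_1)\|^2\le G^2$. Expanding $m$ around $x$ gives, for every $u$,

$$
\ell(y)-m(u)=\ell(y)-m(x)-\langle r,u-x\rangle-\tfrac12\|u-x\|^2\le\Psi-\tfrac14\|u-x\|^2 .
$$

Taking $u=x_\star$ shows that $\ell(y)-\ell(x_\star)\le\Psi$. Taking $u=x^+$ and using Lemma 1 gives

$$
\ell(y^+)-m^+(x^+)\le(1-\theta)\big(\ell(y)-m(x^+)-\mathcal D\big)\le(1-\theta)\big(\Psi-\mathcal D-\tfrac14\|x^+-x\|^2\big).
$$

By (5) and $2\theta^2(1-\theta)\le\theta(1-\theta)\le\frac14$,

$$
\|r^+\|^2\le2\theta^2\|\delta\|^2+\tfrac14(1-\theta)\|x^+-x\|^2 .
$$

The sum of the last two displays is the claimed inequality. ∎

### B.2 Proof of Theorem 2

*Proof.* Let $b$ be the final, and thus smallest, value of $\beta$. Put $c=8G^2\bar\beta$ if $b=\bar\beta$, and $c=0$ otherwise.

At an accepted step, either the test holds and $2\theta^2\|\delta\|^2\le(1-\theta)^2\mathcal D$, or $\beta=\bar\beta$ and $2\theta^2\|\delta\|^2\le8G^2\theta^2\le\theta c$. In both cases Lemma 3 gives

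$$
\Psi^+-c\le(1-\theta)(\Psi-c)=\frac{\Psi-c}{1+\beta}.
$$

So each accepted step divides $\max\{\Psi-c,0\}$ by at least $1+b$.

Suppose there are $k$ rejections. All but possibly the last halve $\beta$ exactly, so $1+k\le2^k\le2/b$. There are thus $T-1-k\ge T-2/b$ accepted steps. As $(1+b)^{2/b}\le e^2$,

$$
\ell(y_\tau)-\ell(x_\star)\le\Psi_\tau\le c+e^2G^2s,\qquad s\triangleq(1+b)^{-T}. \tag{6}
$$

By (2), a rejection requires $\beta>1/(2\sqrt\kappa)$, so $b\ge1/(4\sqrt\kappa)$; this is trivial when $\kappa=\infty$. Hence $\ln(1+b)\ge b/(1+b)\ge1/(5\sqrt\kappa)$. Together with $b\ge\bar\beta$, this gives

$$
s\le\min\{e^{-T/(5\sqrt\kappa)},1/T\}.
$$

Let $\varepsilon$ be the minimum in the statement of the theorem. Since $T\ge2$, we have $e^2s\le(e^2/\ln2)\,\varepsilon\le11\varepsilon$. If $c\ne0$, then $s=1/T$, and so

$$
\frac{\ln T}{T}\le3T^{-5/6}=3s^{5/6}\le3e^{-T/(6\sqrt\kappa)} .
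$$

In that case $\bar\beta=e^{(\ln T)/T}-1\le2(\ln T)/T\le6\varepsilon$. Thus $c\le48G^2\varepsilon$ always, and the right-hand side of (6) is at most $60G^2\varepsilon$. ∎
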